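\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amssymb,amsmath,amsthm}
\usepackage[top=1in,bottom=1.25in,left=0.9in,right=0.9in]{geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\hX}{\widehat{\mathbf{X}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\BB}{\mathbb{B}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The price of index policies in minimum loss job routing\\ to parallel multiserver queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many more jobs the \emph{best} index policy loses than an optimal policy, when a Poisson stream is routed to parallel finite-buffer queues with exponential servers. Indices may be tuned to the instance, and ties are broken in a fixed order. The nominal load is fixed below one and the total buffer size is at most $N$. For two queues and nondecreasing indices, the worst-case ratio of the two loss probabilities is shown to be $\exp(\Theta(N^{1/3}))$. An explicit threshold policy meets this bound, whereas the worst-case ratio of the second-order restless bandit index policy of Ni\~no-Mora is $\exp(\Theta(N))$. For three queues the worst-case ratio is $\exp(\Theta(N))$ even when arbitrary indices are allowed. For four queues there are systems in which every index policy loses a fixed fraction of the jobs, although the minimum loss probability is exponentially small in $N$. The lower bounds use systems whose service rates differ by a factor of order $N$.
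\end{abstract}

\section{Introduction}
A dispatcher must send each job of a Poisson stream, on arrival, to one of $K$ parallel queues. Queue $k$ has $m_k$ exponential servers of rate $\mu_k$ and room for $n_k$ jobs. A job that finds every queue full is lost, and the aim is to lose as few as possible. Since the state space grows exponentially with $K$, it is usual to settle for an \emph{index policy}, which scores each queue by a function $\theta_k(x_k)$ of its own length and picks a nonfull queue with the lowest score.

\citet{nm12} derived for this model a second-order \emph{restless bandit} (RB) index. The resulting policy was close to optimal in all his experiments, and he asked for either a proof of near-optimality or a parameter range in which it fails. Behind the search for a good index lies another question: does the class of index policies always \emph{contain} a good policy? We let the designer choose the indices with full knowledge of the instance and unlimited computation. The ratio of the resulting loss probability to the minimum is the \emph{price} of index policies.

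\subsection{Prior Work on the Optimality of Index Routing}
Index rules are optimal in special cases. Examples are servers without waiting room \citep{dlr80} and single-server queues with equal rates \citep{hk90}. For two single-server stations with holding costs, \citet{hajek84} proved the optimality of a monotone switching curve, and such a curve can be described by nondecreasing indices. For two multiserver stations, the simulations of \citet{houck87} found shortest expected delay routing to be nearly optimal for delay. The index policy of \citet{whittle88} is asymptotically optimal when there are many statistically similar projects, under a global attractor condition \citep{ww90,verloop16}.

Thresholds that keep a fast server supplied with work go back to \citet{lk84}, and appear in routing in \citet{tw02}. For a central queue with one fast and two identical slow servers, their optimality has recently been proved by \citet{wang26}.

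On the negative side, \citet{whitt86} showed that natural routing rules can be suboptimal under nonexponential service. The closest result to ours is Proposition~1 of \citet{abl26}. In a model of recommendations to congestion-averse customers, they give a three-service instance with no optimal index policy, because the choice between two services depends on the state of the third. Section~\ref{s:three} rests on a dependence of the same kind. We know of no earlier result on the worst-case size of the gap between the best index policy and the optimum in the present model.

\subsection{Goals and Contributions}
Fix the nominal load $\rho\in(0,1)$, and let $N$ bound the total buffer size. Ties between indices are broken in a fixed order of the queues. An index policy is \emph{monotone} if its indices are nondecreasing. The five index policies compared in \citet{nm12} are all monotone. We prove the following.
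\begin{enumerate}
\item In every two-queue system, an explicit threshold policy is within a factor $\exp(O(N^{1/3}))$ of the minimum loss probability (Theorem~\ref{t:upper}). In some two-queue systems no monotone index policy is within a factor $\exp(\gamma N^{1/3})$, where $\gamma=\gamma(\rho)>0$ (Theorem~\ref{t:lower}(a)). The reason is that a pool of slow servers should be used \emph{more} readily as it fills up. In particular, Hajek's switching structure fails for minimum loss routing to multiserver queues.
\item The worst-case ratio of the RB policy is $\exp(\Theta(N))$, already for two queues (Theorem~\ref{t:lower}(b)). This answers the question of \citet{nm12}.
\item For three queues the worst-case price is $\exp(\Theta(N))$, even for nonmonotone indices (Theorem~\ref{t:three}). No routing policy has a ratio of larger order.
\item For four queues, at loads arbitrarily close to any prescribed value in $(0,1)$, there are systems in which the loss probability of every index policy is bounded away from zero, while the minimum is exponentially small in $N$ (Theorem~\ref{t:four}). Three queues suffice for monotone indices.
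\end{enumerate}
Each lower bound combines a few queues with a large pool of slow servers that has no waiting room. This is a scaled-up form of the asymmetry in the experiments of \citet{nm12}.

\subsection{Organization of the paper}
Section~\ref{s:model} sets up the model and some tools. Sections~\ref{s:upper} and~\ref{s:lower} give the upper and lower bounds for two queues. Sections~\ref{s:three} and~\ref{s:four} treat three and four queues. Section~\ref{s:concl} lists limitations and an open question.

\section{Model Description and Basic Tools}
\label{s:model}
Time is scaled so that the arrival rate is $1$. The state is $\bx=(x_k)$, with $0\le x_k\le n_k$, and its \emph{level} is $|\bx|=\sum_k x_k$. We assume $1\le m_k\le n_k$ and write
\[
\bar\mu_k(x_k)=\min(x_k,m_k)\mu_k,\qquad \bar\mu(\bx)=\sum_k\bar\mu_k(x_k),\qquad c_k=m_k\mu_k,\qquad c=\sum_kc_k=1/\rho .
\]
The \emph{size} of the system is $|\bn|$, where $\bn=(n_k)$ is the full state.

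A policy $\pi$ assigns a nonfull queue to each $\bx\ne\bn$. Let $\bx^+$ be the state after an arrival, with $\bn^+=\bn$. The generator is
\[
\cL f(\bx)=f(\bx^+)-f(\bx)+\sum_k\bar\mu_k(x_k)\,[f(\bx-\be_k)-f(\bx)] .
\]
The chain is irreducible, since arrivals lead from any state to $\bn$ and departures lead from $\bn$ to any state. The loss probability $P^\pi$ is the stationary probability of $\bn$. Its minimum $P^*$ cannot be improved by randomized or history-dependent policies \citep[Ch.~8]{puterman94}.

Let $P^{\rm I}$ be the minimum of $P^\pi$ over index policies, and $P^{\rm M}$ the minimum over monotone ones. The indices may depend on all the model parameters. Some convention on ties is needed, since constant indices with state-dependent tie-breaking would reproduce every policy.

Unless stated otherwise, $C$ and $\gamma$ denote positive constants that depend only on $\rho$ and may change from line to line. We bound loss probabilities by sub- and supersolutions, a standard device in rare-event analysis \citep[see, e.g.,][]{dw07}.

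\begin{lemma}\label{l:basic}
The following hold under any policy $\pi$.
\begin{itemize}
\item[\textup{(a)}] If $f>0$ and $\cL f\ge\kappa f$ off $\bn$, with $0<\kappa\le c$, then $P^\pi\ge\kappa\min f/(2cf(\bn))$.
\item[\textup{(b)}] If $\cL f\le A$ off $\bn$ and $\cL f(\bn)\le-A'$, with $A,A'>0$, then $P^\pi\le A/A'$.
\item[\textup{(c)}] If $\rho<1$, then in steady state $\Prob\{|\bX|\ge|\bn|-q\}\le\rho^{-q}P^\pi/(1-\rho)$ for each integer $q\ge0$. In particular,
\begin{equation}\label{e:trivial}
P^*\ge(1-\rho)\rho^{|\bn|}.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
The stationary mean of $\cL f$ is zero, which gives (b). Since $\cL f(\bn)\ge-cf(\bn)$ in (a), it also gives $cf(\bn)P^\pi\ge\kappa(1-P^\pi)\min f$. This proves (a) when $P^\pi\le1/2$, and (a) is trivial otherwise. For (c), balancing the flow between consecutive levels gives
\begin{equation}\label{e:level}
\Prob\{|\bX|=j-1\}=\Ex[\bar\mu(\bX);|\bX|=j]\le c\,\Prob\{|\bX|=j\},\qquad 1\le j\le|\bn| .
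\end{equation}
Now sum a geometric series.
\end{proof}

For $f>0$, let $\cL^f$ be the generator obtained by multiplying the rate of each transition $\bx\to\bx'$ by $f(\bx')/f(\bx)$. Since $e^z\ge1+z$, every function $U$ satisfies
\begin{equation}\label{e:twist}
\frac{\cL(fe^U)}{fe^U}\ge\frac{\cL f}{f}+\cL^fU .
\end{equation}

The next lemma concerns a station that is fed by an overflow stream.

\begin{lemma}\label{l:renewal}
Let $Y$ be a process on $\{0,\dots,n\}$ that moves from $j$ to $j-1$ at rate $d_j$, where $0<d_1\le\dots\le d_n$. At the epochs of an independent renewal process, $Y$ increases by one if $Y<n$, and is redrawn from a fixed distribution if $Y=n$. Suppose that the interrenewal time has a density, a finite mean and Laplace transform $\phi$. If $r_1,\dots,r_n\ge1$ satisfy $\phi(d_j(1-1/r_j))\le1/r_j$, then the long-run fraction of epochs that find $Y=n$ is at most $\prod_j r_j^{-1}$.
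\end{lemma}
\begin{proof}
Let $T_j$ be the fraction of epochs that find $Y\ge j$. It suffices to show that $T_j\le T_{j-1}/r_j$ when $r_j>1$. In that case the equation $\sigma=\phi(d_j(1-\sigma))$ has a root $\sigma\le1/r_j$. The GI/M/1 queue with service rate $d_j$ is therefore stable, and its busy period serves $1/(1-\sigma)$ jobs on average \citep[Ch.~X]{asmussen03}. Each sojourn of $Y$ in $\{j,\dots,n\}$ starts at an epoch that finds $Y=j-1$, and is dominated by such a busy period. Hence $T_j\le(T_{j-1}-T_j)\sigma/(1-\sigma)$, that is, $T_j\le\sigma T_{j-1}$.
\end{proof}

\section{Two Queues: A Threshold Policy}
\label{s:upper}
Consider two queues with load $\rho<1$ and size at most $N$, labeled so that $\mu_1\ge\mu_2$. For $1\le t\le n_1$, let $\pi_t$ route to queue 1 if $x_1<t$ or queue 2 is full, and to queue 2 otherwise. This is the monotone index policy with $\theta_1(x_1)=2\cdot1_{\{x_1\ge t\}}$ and $\theta_2\equiv1$. We put $b=4\lceil N^{1/3}\rceil$ and choose
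\begin{equation}\label{e:t}
t=\begin{cases} n_1,&\text{if } n_1\le m_1+b\text{ or }\mu_2\le\mu_1/N^3,\\ m_1+b,&\text{otherwise.}\end{cases}
\end{equation}
In the couplings of this section, $\bY$ is the state process under an optimal policy. All processes start empty and see the same arrivals.

\subsection{When the Fast Queue Can Be Filled First}

\begin{lemma}\label{l:ff}
\textup{(a)} $P^{\pi_{n_1}}\le\rho^{-(n_1-m_1)}P^*/(1-\rho)$.\quad \textup{(b)} If $\mu_2\le\mu_1/N^3$, then $P^{\pi_{n_1}}\le eP^*$.
\end{lemma}
\begin{proof}
(a) Let $\bX$ follow $\pi_{n_1}$, and put $q=n_1-m_1$. We maintain $X_1\ge Y_1$ and $|\bX|\le|\bY|+q$. Arrivals preserve both inequalities.

Match each queue-1 departure of $\bY$ with one of $\bX$. The remaining queue-1 departures of $\bX$ have rate $k\mu_1$, where $k=\min(X_1,m_1)-\min(Y_1,m_1)$, and they occur only if $X_1>Y_1$. Suppose that $|\bX|=|\bY|+q$. As $X_1-Y_1\le q+k$, we have $Y_2\le X_2+k$, so $\bar\mu_2(Y_2)\le\bar\mu_2(X_2)+k\mu_1$. Each queue-2 departure of $\bY$ can thus be matched with an unused departure of $\bX$. Lemma~\ref{l:basic}(c) completes the proof.

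(b) Let $\hX$ follow $\pi_{n_1}$, and match its departures with those of $\bY$, queue by queue, as far as possible. In addition, remove a job from queue 1 of $\hX$ whenever $\bY$ has an unmatched queue-2 departure while $\widehat X_1>Y_1$. If such a departure occurs while $\widehat X_1=Y_1$, then $|\hX|<|\bY|$ just before it. Hence $\widehat X_1\ge Y_1$ and $|\hX|\le|\bY|$ at all times, and $\Prob\{\hX=\bn\}\le P^*$ in steady state.

The stationary law of $\hX$ solves the balance equations for $\pi_{n_1}$ with each positive rate $\bar\mu_1(x_1)$ increased by at most $c_2\le\mu_1/N^2$. By the Markov chain tree theorem \citep{at89}, the stationary probabilities of an irreducible chain with $S$ states are proportional to sums of products of $S-1$ transition rates; this use of it follows \citet{oc93}. Here $S\le N^2$, so $P^{\pi_{n_1}}\le(1+N^{-2})^{N^2}\Prob\{\hX=\bn\}\le eP^*$.
\end{proof}

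\subsection{Keeping a Reserve of $b$ Jobs at the Fast Queue}
Now suppose that $t=m_1+b<n_1$ and $\mu_2>\mu_1/N^3$. The largest service rate attainable with $j$ jobs is
\[
M_j=\mu_1\min(j,m_1)+\mu_2\min\big((j-m_1)^+,m_2\big).
\]
Put $F(j)=\prod_{i=1}^j\max(1,M_i)$. Under $\pi_t$, the chain leaves the box $\BB=\{\bx:x_1\le t\}$ only through an arrival at the corner $\bx^\circ=(t,n_2)$, whose level is $\ell=t+n_2$. Let $\alpha$ be the stationary probability of $\bx^\circ$ conditional on $\BB$.

\begin{lemma}\label{l:corner}
For $N\ge N_0(\rho)$, we have $\alpha\le e^{Cb}/F(\ell)$.
\end{lemma}
\begin{proof}
Observe the chain only while it is in $\BB$. Then $X_1$ is an M/M/$m_1$/$t$ queue. Its overflows form a renewal process, whose rate is at most $1/F(m_1)$ by the birth--death formula. They drive $X_2$ as in Lemma~\ref{l:renewal}, with $d_j=\bar\mu_2(j)$. Moreover, $\alpha$ is the rate of overflows that find $X_2=n_2$.

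The time between overflows is the passage time of a birth--death process from $t$ to $t+1$. Thus $1/\phi(s)=R_t$, where $R_i=v(i+1)/v(i)$, $v(0)=1$, and
\begin{equation}\label{e:v}
v(i+1)-v(i)=s\,v(i)+\bar\mu_1(i)\,[v(i)-v(i-1)],\qquad 0\le i\le t .
\end{equation}
Equivalently, $R_0=1+s$ and $R_i=1+s+\bar\mu_1(i)(1-1/R_{i-1})$. By induction, $R_i$ is nondecreasing in $i$.

We will find $\eta_j>0$, with $\sum_{j=1}^{n_2}\eta_j\le Cb$, such that Lemma~\ref{l:renewal} applies with $r_j=\max(1,M_{m_1+j}e^{-\eta_j})$. This gives $\alpha\le e^{Cb}/F(m_1+n_2)$, which suffices because $F(\ell)\le c^bF(m_1+n_2)$. Fix $j$, and write
\[
d=d_j,\qquad M=c_1+d,\qquad r=Me^{-\eta_j},\qquad s=d(1-1/r).
\]
We may assume that $r>1$, and we must show that $R_t\ge r$.

\emph{Case 1: $c_2\ge(c-1)/2$.} Put $p=c_1/M$ and
\[
\eta_j=\frac4b\,\Lambda\big(b(1-p)\big),\qquad \Lambda(z)=\ln\big(1+4e^{-z/2}/z\big).
\]
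The function $\Lambda$ is decreasing and integrable on $(0,\infty)$, and $1-p\ge c_2j/(cN)\ge(1-\rho)j/(2N)$. Hence $\sum_j\eta_j\le CN/b^2\le Cb$.

Suppose that $R_t<r$. Then $R_i-1\ge s+(c_1/r)(R_{i-1}-1)$ for $m_1<i\le t$, and therefore
\[
\frac{R_t-1}{r-1}\ge(1-p)\sum_{i=0}^{b-1}p^ie^{(i+1)\eta_j}
\ge1-p^b+(1-p)\frac b4\,p^{b/2}\big(e^{b\eta_j/4}-1\big)\ge1 .
\]
The second inequality keeps the excess of $e^{(i+1)\eta_j}$ over $1$ only for $b/4\le i<b/2$. The third uses $p\le e^{-(1-p)}$. This contradicts $R_t<r$.

\emph{Case 2: $c_2<(c-1)/2$.} Take $\eta_j=1/N$. As $c_1>(1+c)/2$, for large $N$ we have $r\ge r_0=(3+c)/4>1$. Also $M-r\ge r/N$. Put $w_i=rv(i)-v(i+1)$. For $m_1<i\le t$, equation \eqref{e:v} reads
\[
w_i=(c_1/r)\,w_{i-1}-(M-r)(1-1/r)\,v(i).
\]
Further, $w_{m_1}\le(r-1)v(m_1)$, and \eqref{e:v} gives $v(t)\ge c_1^{b-1}s\,v(m_1)$. It follows that
\[
w_t\le(c_1/r)^bw_{m_1}-\frac{r-1}{N}\,v(t)\le(r-1)\,c_1^{b-1}v(m_1)\,\big[c\,r_0^{-b}-s/N\big].
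\]
Since $\mu_2>c_1/N^4\ge N^{-4}$, we have $s\ge(1-1/r_0)N^{-4}$. The bracket is thus negative for large $N$, and $R_t>r$.
\end{proof}

\begin{theorem}\label{t:upper}
In every two-queue system with load $\rho\in(0,1)$ and size at most $N$, the threshold \eqref{e:t} satisfies
\[
P^{\rm M}\le P^{\pi_t}\le\exp(CN^{1/3})\,P^*.
\]
\end{theorem}
\begin{proof}
By \eqref{e:trivial} we may take $N$ large, and by Lemma~\ref{l:ff} we may assume the setting of Lemma~\ref{l:corner}. Let $\hX$ be the chain under $\pi_t$ with one change: when $x_1<m_1$, the departure rate from queue 2 is raised to $M_{|\bx|}-\bar\mu_1(x_1)$. On $\BB$, the total departure rate of $\hX$ lies between $M_{(|\bx|-b)^+}$ and $M_{|\bx|}$. Let $\widehat P$ and $\widehat\alpha$ be the analogues of $P^{\pi_t}$ and $\alpha$.

We couple $\hX$ with $\bY$ so that $|\hX|\le|\bY|+b$ always, and $\widehat X_2\ge Y_2$ whenever $\hX\notin\BB$. Arrivals preserve both properties, because $\widehat X_1$ rises above $t$ only when $\widehat X_2=n_2$. If $\hX\in\BB$ and $|\hX|=|\bY|+b$, then $\hX$ has departure rate at least $M_{|\bY|}$, so all departures of $\bY$ can be matched. If $\hX\notin\BB$, they can be matched queue by queue. Lemma~\ref{l:basic}(c) now gives $\widehat P\le\rho^{-b}P^*/(1-\rho)$.

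Next, observe $\hX$ only in $\BB$, and let $p_j$ be the probability of level $j$, so that $p_\ell=\widehat\alpha$. Excursions outside $\BB$ appear as jumps from $\bx^\circ$ at rate at most $1$. Flow balance gives $p_{j-1}\le M_jp_j+p_\ell$. By downward induction, $p_j\le(\ell-j+1)p_\ell F(\ell)/F(j)$. Summing over $j$ yields $\widehat\alpha\ge1/((N+1)^2F(\ell))$.

Finally, the two chains make identically distributed excursions outside $\BB$. If an excursion has mean length $A'$ and spends mean time $A$ in $\bn$, then
\[
P^{\pi_t}=\frac{\alpha A}{1+\alpha A'},\qquad \widehat P=\frac{\widehat\alpha A}{1+\widehat\alpha A'} .
\]
Hence $P^{\pi_t}/\widehat P\le\max(1,\alpha/\widehat\alpha)\le(N+1)^2e^{Cb}$, by Lemma~\ref{l:corner}.
\end{proof}

\section{Two Queues: Lower Bounds}
\label{s:lower}
Let queue 1 have a single server of rate $u\in\{1,(1+c)/2\}$ and buffer size $B\le m$. Let queue 2 have $m$ servers of rate $\mu=a/m$ and no waiting room, where $a=c-u$. Throughout, $m$ is large. Put
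\[
s_j=u+\mu j,\qquad \Gamma(j)=\prod_{i=1}^js_i,\qquad \Gamma=\Gamma(m+B).
\]
We use $1/\Gamma$ as a benchmark for the loss probability.

For $u=1$ the trade-off is as follows. While the pool is lightly used, the fast server is critically loaded, and a reserve of only $b$ jobs lets it idle often. This costs a factor of roughly $\exp(m/b^2)$, on a logarithmic scale. Once the pool is well used, the reserve wastes buffer space and costs a factor exponential in $b$. A monotone policy cannot shrink its reserve as the pool fills, so it pays one of these two costs. They balance at $b\asymp m^{1/3}$.

\subsection{The Cost of a Large or a Small Reserve}

\begin{lemma}\label{l:two}
Suppose that one of the following holds for an integer $1\le b<B$:
\begin{itemize}
\item[\textup{(a)}] $\pi$ routes to queue $1$ whenever $x_1\le b$ and $x_2\ge m/2$;
\item[\textup{(b)}] $u=1$, $b=\lceil m^{1/3}\rceil$, and $\pi$ routes to queue $2$ whenever $x_1\ge b$ and $x_2\le2b^2$.
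\end{itemize}
Then $P^\pi\ge e^{\gamma b}/(Cm\Gamma)$.
\end{lemma}
\begin{proof}
Write $j=|\bx|$ and $f(\bx)=\Gamma(j)$. Under $\cL^f$, arrivals have rate $s_{j+1}$ and departure rates are divided by $s_j$. All these rates are bounded. For $\bx\ne\bn$,
\[
\frac{\cL f}{f}=s_{j+1}-1-\bar\mu(\bx)\Big(1-\frac1{s_j}\Big)=\mu+V,\qquad
V=\Big(1-\frac1{s_j}\Big)\big(\mu x_1+u1_{\{x_1=0\}}\big).
\]
Note that $1-1/s_j\ge\gamma j/m$ and $\ln\Gamma(j)\ge\gamma j^2/m$. By \eqref{e:twist} and Lemma~\ref{l:basic}(a), it suffices to find $U$ such that
\begin{equation}\label{e:U}
\cL^fU+V\ge-\mu/2\ \text{ off }\bn,\qquad fe^U\ge1,\qquad U(\bn)\le-\gamma b .
\end{equation}
Below, $\varepsilon>0$ is a small constant that depends only on $\rho$.

(a) Take $U=-(\varepsilon b/m)(x_2-\lceil m/2\rceil)^+$. Only an arrival routed to queue 2 with $x_2\ge m/2$ can lower $U$, and it requires $x_1>b$. In such a state $\cL^fU\ge-C\varepsilon b/m$, whereas $V\ge\gamma b/m$. Also, $U\ge-\varepsilon m$ everywhere, and $U<0$ implies $\ln f\ge\gamma m$. Finally, $U(\bn)\le-\varepsilon b/3$. This proves \eqref{e:U}.

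(b) Put $q=s_{2b^2+1}^2=1+O(1/b)$ and
\[
Z(\bx)=x_2+\sum_{i=0}^{x_1-1}q^{\max(b-i,1)} .
\]
Since $q^b\le C$, the function $Z$ has bounded increments and $j\le Z\le Cj$.

Suppose that $Z(\bx)<2b^2$ and $x_1\ge1$. An arrival raises $Z$ by at most $q^{(b-x_1)^+}$, at a rate of at most $\sqrt q$. A departure from queue 1 lowers $Z$ by $q^{1+(b-x_1)^+}$, at a rate of at least $1/\sqrt q$. Hence $\cL^fZ\le0$ in these states.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Take $U=-\varepsilon b\,\chi(Z/b^2)$. By Taylor's formula,
\[
\cL^fU\ge-\frac\varepsilon b\,\chi'(Z/b^2)\,\cL^fZ-\frac{C\varepsilon}{b^3}
\ge-\frac{C\varepsilon}b\,1_{\{x_1=0,\ j>b^2\}}-\frac{C\varepsilon}m .
\]
When $x_1=0$ and $j>b^2$, we have $V\ge\gamma b^2/m\ge\gamma/b$. This gives the first condition in \eqref{e:U}. If $U<0$, then $j\ge b^2/C$ and $\ln f\ge\gamma b$, which gives the second. The third holds because $U(\bn)=-\varepsilon b$.
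\end{proof}

\subsection{A Receding Threshold Avoids Both Costs}

\begin{lemma}\label{l:recede}
If $u=1$ and $B=\lfloor\sqrt m/\ln m\rfloor$, then $P^*\le\exp(C\ln^6m)/\Gamma$.
\end{lemma}
\begin{proof}
Put $J=(m\ln^2m)/B$ and $\beta(j)=\min\{B,(m\ln^2m)/j\}$, with $\beta(0)=B$. For $0\le j\le m+B$,
\[
\beta(j)\ge\tfrac12\ln^2m,\qquad 0\le\beta(j)-\beta(j+1)\le\beta(j)/J=o(1).
\]
Consider the policy that routes to queue 2 if and only if $x_1\ge\beta(|\bx|)$ and $x_2<m$.

Define $r_i=1$ for $i<0$, and
\[
r_i=1+\mu\min\{(i-2\beta(i))^+,\ m-\sqrt m\},\qquad i\ge0 .
\]
Then $1\le r_i\le c$ and $0\le r_i-r_{i-1}\le2\mu$. Let $g(0)=1$ and $g(i+1)=r_ig(i)$ for all integers $i$, and let $G$ satisfy $G(i)-G(i-1)=g(i)$. With $j=x_2+x_1$ and $j'=x_2-x_1-1$, put
\[
f_0=G(j)+G(j'),\qquad E=(x_1-\beta(j)-2)^+,\qquad f_1=g(j)E,\qquad f=f_0+2c\mu Bf_1 .
\]
The term $G(j')$ is a mirror image that accounts for the idling of server 1. The term $f_1$ accounts for the jobs left above the threshold as it recedes.

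We claim that $\cL f(\bx)\le0$ when $\bx\ne\bn$ and $j\ge J$. A departure from queue 1 at $x_1=0$ would only exchange $j$ and $j'$. Hence, whether or not $x_1=0$,
\begin{equation}\label{e:f0}
\cL f_0=(r_j-1-\mu x_2)g(j)+(r_{j'}-1-\mu x_2)g(j')+1_{\{\text{route to }2\}}\,[g(j'+1)+g(j')] .
\end{equation}
The first term is at most $\mu(x_1-2\beta(j))g(j)$, and it is at most $-\mu\sqrt m\,g(j)$ if $x_2=m$. The second term is nonpositive. The third term is present only if $x_1\ge\beta(j)$. In that case $g(j)/g(j'+1)$ contains the $\lceil\beta(j)\rceil$ factors $r_{j-1},r_{j-2},\dots$, each of which is at least $1+\mu j/2$. Their product is at least $\exp(\gamma\ln^2m)$, so the third term is at most $\mu g(j)$.

We turn to $f_1$. If $x_1=0$, then $\cL f_1=0$. Otherwise,
\[
\frac{\cL f_1}{g(j)}=r_j[E(\bx^+)-E]+\frac{[E(\bx-\be_1)-E]+\mu x_2[E(\bx-\be_2)-E]}{r_{j-1}}+\kappa E,
\]
where
\[
\kappa=r_j-r_{j-1}+(1-1/r_{j-1})(r_{j-1}-1-\mu x_2)\le\mu(2+B).
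\]
We have $E(\bx-\be_1)\le(E-1)^+$ and $E(\bx-\be_2)\le E$. Also $E\le B\min(E,1)$ and $\mu B^2\to0$. Therefore
\begin{equation}\label{e:f1}
\cL f_1/g(j)\le c\,[E(\bx^+)-E]^+-\min(E,1)/(2c).
\end{equation}

If $x_2<m$, then $E(\bx^+)-E\le\beta(j)/J$, because $E(\bx^+)=0$ when the job goes to queue 1. Combining \eqref{e:f0} and \eqref{e:f1} gives
\[
\frac{\cL f}{\mu g(j)}\le x_1-B\min(E,1)-2\beta(j)+1+\frac{2c^2B}{J}\,\beta(j).
\]
This is negative, since $x_1-B\min(E,1)\le\beta(j)+3$ and $B/J\to0$. If $x_2=m$, then $E(\bx^+)-E\le2$, and $\cL f/(\mu g(j))\le-\sqrt m+4c^2B<0$. The claim follows.

When $j<J$, the function $f_1$ vanishes at $\bx$ and at its neighbors. So $\cL f\le Cg(\lceil J\rceil)\le C\exp(\mu\lceil J\rceil^2)\le\exp(C\ln^6m)$. At $\bn$, no departure increases $f_0$ or $f_1$, and a departure from queue 2 lowers $f_0$ by at least $g(m+B)$. Thus $\cL f(\bn)\le-a\,g(m+B)$. Finally,
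\[
\ln\frac{\Gamma}{g(m+B)}\le\sum_{i=0}^{m+B-1}(s_{i+1}-r_i)\le\mu\sum_{i=0}^{m+B-1}\big[1+2\beta(i)+(i+1-m+\sqrt m)^+\big]\le C\ln^3m .
\]
Lemma~\ref{l:basic}(b) gives the result.
\end{proof}

\subsection{The Price of Monotone Indices and of the RB Index}
Let $P^{\rm RB}$ and $P^{\rm SED}$ be the loss probabilities under the RB policy and the shortest expected delay (SED) policy. At a queue with an idle server, both indices equal $1/\mu_k$. At a single server of rate $u>1$, the SED index is $(x+1)/u$. By \citet[Prop.~3.7]{nm12}, with $r=1/u$, the RB index there is
\begin{equation}\label{e:rb}
\theta^{\rm RB}(x)=\frac1u\left[\frac{x+1-r}{1-r}-\frac{r^2(1-r^x)}{(1-r)^2}\right]\le\frac{x+1}{u-1}.
\end{equation}

\begin{theorem}\label{t:lower}
For each $\rho\in(0,1)$ there is $\gamma>0$ such that, for all large $N$, each of the following holds in some two-queue system with load $\rho$ and size at most $N$:
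\begin{itemize}
\item[\textup{(a)}] $P^{\rm M}\ge\exp(\gamma N^{1/3})\,P^*$;
\item[\textup{(b)}] $P^{\rm RB}=P^{\rm SED}\ge\exp(\gamma N)\,P^*$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $m=\lfloor N/2\rfloor$.

(a) Use the system of Lemma~\ref{l:recede}, and put $b=\lceil m^{1/3}\rceil$. Consider the decision of a monotone index policy in state $(b,2b^2)$. If it picks queue 1, it does so whenever $x_1\le b$ and $x_2\ge2b^2$. If it picks queue 2, it does so whenever $x_1\ge b$ and $x_2\le2b^2$. In both cases Lemma~\ref{l:two} applies. Hence $P^{\rm M}/P^*\ge\exp(\gamma m^{1/3}-C\ln^6m)$.

(b) Take $u=(1+c)/2$, so that $a=u-1$, and $B=\lfloor\delta m\rfloor$ with $0<\delta<1$. By \eqref{e:rb}, both indices of queue 1 are below $m/a=1/\mu$. Both policies therefore fill queue 1 first. By Lemma~\ref{l:two}(a) with $b=B-1$, their loss probability is at least $e^{\gamma B}/(Cm\Gamma)$, where $\gamma$ does not depend on $\delta$.

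Compare this with $\pi_t$ for $t=1+4\lceil N^{1/3}\rceil$, in the notation of Lemma~\ref{l:corner}. Outside $\BB$, queue 1 loses jobs at rate $u$ and gains them at rate at most $1$. An excursion thus has mean length at most $1/(u-1)$. Every state of level $\ell$ other than $\bx^\circ$ lies outside $\BB$, and $F(\ell)\ge\Gamma(m)$. So level $\ell$ has probability at most $C\alpha\le\exp(CN^{1/3})/\Gamma(m)$.

Above level $\ell$ we have $x_1\ge1$ and $x_2\ge m-B$, so $\bar\mu(\bx)\ge c-a\delta$. The identity in \eqref{e:level}, together with $\Gamma\le\Gamma(m)(c+a\delta)^B$, gives
\[
P^*\,\Gamma\le\exp(CN^{1/3})\Big(\frac{c+a\delta}{c-a\delta}\Big)^B\le\exp(CN^{1/3}+C\delta B).
\]
Choosing $\delta$ so that $C\delta\le\gamma/2$ completes the proof.
\end{proof}

By Theorem~\ref{t:upper} and \eqref{e:trivial}, both exponents have the best possible order.

\section{Three Queues: An Exponential Gap for All Indices}
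\label{s:three}
We now attach a slow pool to a small \emph{front end}. The occupancy of the pool turns out to act as a discount rate for the front end. An index policy cannot let the routing inside the front end respond to it.

\subsection{A Discounted Problem}
Consider any system, at any load. For $s>0$, let $w_s(\bx)$ be the minimum over policies of $\Ex_\bx e^{-s\tau}$, where $\tau$ is the hitting time of $\bn$. Let $1/R(s)$ be the minimum of $\Ex e^{-sT}$, where $T$ is the time between successive losses. Both are positive and continuous in $s$, since there are finitely many policies. Let $h$ be the relative cost function of the average loss problem. The optimality equations are
\begin{align}
(1+s)\,w_s(\bx)&=\cM w_s(\bx)+\sum_k\bar\mu_k(x_k)\,[w_s(\bx-\be_k)-w_s(\bx)],\label{e:w}\\
P^*+h(\bx)&=\cM h(\bx)+\sum_k\bar\mu_k(x_k)\,[h(\bx-\be_k)-h(\bx)].\label{e:h}
\end{align}
Here $\cM f(\bx)$ is the minimum of $f(\bx+\be_k)$ over the nonfull queues $k$ if $\bx\ne\bn$. At the full state, $w_s(\bn)=1$, $\cM w_s(\bn)=R(s)$ and $\cM h(\bn)=1+h(\bn)$. Equation \eqref{e:w} at $\bn$ shows that $R(s)\ge1+s$.

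The next lemma says that it never pays to turn away a job that could be admitted; compare Conjecture~4.1 of \citet{nm12}.

\begin{lemma}\label{l:admit}
If $x_k<n_k$, then \textup{(a)} $w_s(\bx+\be_k)<R(s)\,w_s(\bx)$ and \textup{(b)} $h(\bx+\be_k)<1+h(\bx)$.
\end{lemma}
\begin{proof}
(a) Write $w=w_s$. For the $i$th server of queue $l$, let $D_{li}\bx=\bx-\be_l$ if $i\le x_l$, and $D_{li}\bx=\bx$ otherwise. Then \eqref{e:w} becomes
\[
(1+s+c)\,w(\bx)=\cM w(\bx)+\sum_{l,i}\mu_l\,w(D_{li}\bx).
\]
Let $\theta$ be the largest of the ratios $w(\bx+\be_k)/w(\bx)$, attained at $(\bx,k)$. Suppose that $\theta\ge R(s)>1$.

Let $\cM w(\bx)=w(\bx+\be_l)$. If $l\ne k$, then $\cM w(\bx+\be_k)\le w(\bx+\be_k+\be_l)\le\theta\cM w(\bx)$. If $l=k$, then $\cM w(\bx+\be_k)\le\theta w(\bx+\be_k)=\theta\cM w(\bx)$, which uses $R(s)\le\theta$ when $\bx+\be_k=\bn$. Likewise, $w(D_{li}(\bx+\be_k))\le\theta w(D_{li}\bx)$ for every server, and this is strict for $(l,i)=(k,x_k+1)$ if that server exists.

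Comparing the equations at $\bx$ and $\bx+\be_k$ forces equality in every term. Hence $x_k\ge m_k$, and $\theta$ is also attained at $(\bx-\be_k,k)$. Repeating the argument until $x_k<m_k$ gives a contradiction.

(b) Apply the same argument to \eqref{e:h}, with differences in place of ratios and with the supposition $\theta\ge1$.
\end{proof}

Put $R(0)=1$ and, for $s>0$,
\[
\Phi(s)=\frac{s}{1-1/R(s)}=\Big[\max_\pi\int_0^\infty e^{-st}\,\Prob^\pi\{T>t\}\,dt\Big]^{-1}.
\]
This function is continuous and strictly increasing, and $s<\Phi(s)\le1+s$. Let $S(\xi)=\Phi^{-1}(\xi)$ for $\xi>\Phi(0+)$, and $S(\xi)=0$ for $0\le\xi\le\Phi(0+)$. Then $S$ is continuous and nondecreasing.

\subsection{A Front End Whose Best Action Depends on the Discount Rate}
Let the front end consist of two single servers with rates $u>v$ and buffer sizes $2$ and $1$. Denote its state by $\by$. From here to the end of the section, $w_s$, $R$, $\Phi$ and $S$ refer to this front end.

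\begin{lemma}\label{l:flip}
For $s>0$ we have $w_s(1,0)<w_s(0,1)$. Moreover, $w_s(1,1)-w_s(2,0)$ has the sign of
\[
H(s)=u(u-v)-v(1+s+u)(1+s+v).
\]
\end{lemma}
\begin{proof}
Put $z=1+s$, $w_{ij}=w_s(i,j)$ and $W=\min(w_{20},w_{11})$. Equations \eqref{e:w} read
\begin{gather*}
zw_{00}=\min(w_{10},w_{01}),\qquad (z+u)w_{10}=W+uw_{00},\qquad (z+v)w_{01}=w_{11}+vw_{00},\\
(z+u)w_{20}=1+uw_{10},\qquad (z+u+v)w_{11}=1+uw_{01}+vw_{10}.
\end{gather*}
If $w_{10}\ge w_{01}$, then $W=zw_{10}+u(w_{10}-w_{00})>zw_{01}+v(w_{01}-w_{00})=w_{11}$, which is impossible. Hence $w_{00}=W/D$ and $w_{10}=zW/D$, where $D=z^2+us$.

Put $\Delta=w_{11}-w_{20}$, so that $w_{11}=W+\Delta^+$. The last two equations give $(z+u)\Delta=u(w_{01}-w_{10})-v(w_{11}-w_{10})$. Here
\[
w_{01}-w_{10}=\frac{\Delta^++(W/D)\,s(u-v)}{z+v},\qquad w_{11}-w_{10}=\Delta^++\frac WD\,s(z+u).
\]
Therefore
\[
(z+u)\Delta-\Big(\frac u{z+v}-v\Big)\Delta^+=\frac{Ws\,H(s)}{D(z+v)} .
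\]
The left side has the sign of $\Delta$, because $u/(z+v)-v<z+u$.
\end{proof}

\subsection{The Gap}

\begin{theorem}\label{t:three}
For each $\rho\in(0,1)$ there is $\gamma>0$ such that, for all large $N$, some three-queue system with load $\rho$ and size $N$ satisfies $P^{\rm I}\ge e^{\gamma N}P^*$.
\end{theorem}
\begin{proof}
Take $u=(c-1)/4$. Choose $v\in(0,u)$ so that $H(u)=0$; this is possible because $H(u)$ is positive at $v=0$ and negative at $v=u$. In state $(1,0)$, queue 1 is then strictly better for $s<u$, and queue 2 is strictly better for $s>u$.

Add a pool of $m=N-3$ servers of rate $d/m$, with no waiting room, where $d=c-u-v$. Note that $d>1+u\ge\Phi(u)$. Write states as $(\by,k)$, and let $\xi_k=kd/m$ be the departure rate from the pool. Put
\[
I=\frac1d\int_0^d\ln R(S(\xi))\,d\xi>0 .
\]

\emph{Step 1: a test function.} For a continuous function $\sigma:[0,d]\to(0,\infty)$, let
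\[
f(\by,k)=w_{\sigma(\xi_k)}(\by)\prod_{i=1}^kR(\sigma(\xi_i)).
\]
Write $s=\sigma(\xi_k)$. By \eqref{e:w} and uniform continuity, off the full state we have
\begin{equation}\label{e:slow}
\frac{\cL f}{f}=\Big(1-\frac1{R(s)}\Big)\big(\Phi(s)-\xi_k\big)+\kappa+o(1)
\end{equation}
as $m\to\infty$, uniformly in the state and the policy. Here $\kappa$ is the \emph{regret} of the action taken. It equals $[w_s(\by+\be_i)-\cM w_s(\by)]/w_s(\by)$ if the job goes to queue $i\in\{1,2\}$, and $R(s)-\cM w_s(\by)/w_s(\by)$ if it goes to the pool. By Lemma~\ref{l:admit}(a), $\kappa\ge0$, and $\kappa>0$ if the pool is used while the front end has room.

\emph{Step 2: an upper bound on $P^*$.} Fix $\varepsilon>0$ and take $\sigma=\max(\varepsilon,S-\varepsilon)$. Use the policy that always takes an action of zero regret. If $S(\xi_k)\ge2\varepsilon$, then $\Phi(s)-\xi_k$ is negative and bounded away from zero, so $\cL f\le0$ for large $m$. If $S(\xi_k)<2\varepsilon$, then $\cL f\le C_\varepsilon R(\varepsilon)^m$. At the full state, every departure lowers $f$, and $\cL f(\bn)\le-d(1-1/R(\varepsilon))f(\bn)$. Apply Lemma~\ref{l:basic}(b), and let $m\to\infty$ and then $\varepsilon\to0$. This gives
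\[
\limsup_{m\to\infty}m^{-1}\ln P^*\le-I .
\]

\emph{Step 3: a lower bound on $P^{\rm I}$.} An index policy ranks queues 1 and 2 in the same order in all the states $((1,0),k)$. So one of these queues is never chosen in those states. If it is queue 2, let $\mathbb J\subset[0,d]$ be a closed interval of positive length on which $S>u$. If it is queue 1, let $\mathbb J$ be such an interval on which $0<S<u$. Both intervals exist because $\Phi(u)<d$, and we fix them once and for all.

Take $\sigma=S+\varepsilon$. By Lemmas~\ref{l:admit} and~\ref{l:flip} and compactness, there are $\kappa_0,\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and $\xi_k\in\mathbb J$, then the regret is at least $\kappa_0$ in each of these cases:
\begin{itemize}
\item[(i)] $\by=(1,0)$;
\item[(ii)] $\by=(0,0)$ and the job does not go to queue 1.
\end{itemize}
Moreover, for $\xi_k\in\mathbb J$ and large $m$, the rates of $\cL^f$ are within a factor $C_0$ of those of $\cL$, where $C_0$ does not depend on $\varepsilon$.

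We spread this regret over the other states. For a large constant $Q$, put $\psi(1,0)=Q$, and $\psi(\by)=Q^{-|\by|}$ for every other $\by$. If $\by\notin\{(0,0),(1,0)\}$, each departure from the front end raises $\psi$ by at least $(Q-1)Q^{-|\by|}$, and an arrival lowers it by at most $Q^{-|\by|}$. If $\by=(0,0)$ and the job goes to queue 1, it raises $\psi$ by $Q-1$. We can thus fix $Q$ so that $\cL^f\psi\ge Q^{-3}$ whenever $\xi_k\in\mathbb J$ and neither (i) nor (ii) holds.

Fix a continuous function $\chi:[0,d]\to[0,1]$ that is supported in $\mathbb J$ and not identically zero. Put
\[
U(\by,k)=\delta\Big[C_0Q^3\chi(\xi_k)\psi(\by)-\sum_{i=1}^k\chi(\xi_i)\Big].
\]
Then $\cL^fU\ge\delta C_0\chi(\xi_k)\,[Q^3\cL^f\psi-1]-o(1)$. Choose $\delta>0$ small, independently of $\varepsilon$. Then $\kappa+\cL^fU\ge-o(1)$ in every nonfull state, and $\delta\le\ln R(S(\xi))$ on $\mathbb J$. The second property makes $fe^U$ at least a positive constant that does not depend on $m$.

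Since $\Phi(S(\xi)+\varepsilon)>\xi$ on $[0,d]$, the first term of \eqref{e:slow} is at least some $2\kappa_\varepsilon>0$. By \eqref{e:twist}, $\cL(fe^U)\ge\kappa_\varepsilon fe^U$ off $\bn$ for large $m$. These estimates depend on the index policy only through the choice between the two intervals. Apply Lemma~\ref{l:basic}(a), and let $m\to\infty$ and then $\varepsilon\to0$. This gives
\[
\liminf_{m\to\infty}m^{-1}\ln P^{\rm I}\ge-I+\gamma',
\]
where $\gamma'>0$ is the smaller of the two values of $(\delta/d)\int\chi$. Comparing with Step 2 proves the theorem.
\end{proof}

\section{Four Queues: A Loss Floor for Index Policies}
\label{s:four}
So far, the gap has been a ratio of two probabilities that may both be very small. One more pool turns any suboptimality into a loss that does not vanish.

\begin{theorem}\label{t:four}
Every open interval in $(0,1)$ contains a load $\rho$ with the following property. There are constants $\delta,\gamma>0$ and, for all large $N$, a four-queue system with load $\rho$ and size $N$ in which
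\[
P^{\rm I}\ge\delta\qquad\text{and}\qquad P^*\le e^{-\gamma N}.
\]
The same holds for three queues, with $P^{\rm M}$ in place of $P^{\rm I}$.
\end{theorem}
\begin{proof}
As a front end, fix one of the systems of Theorem~\ref{t:three}, so that no index policy is optimal for it. For the last assertion, use a system of Theorem~\ref{t:lower}(a) instead. Denote its full state by $\bn'$, its total service rate by $c'$, its minimum loss probability by $g$, and its relative cost function by $h$. Add a pool of $m=N-|\bn'|$ servers with total rate $d=g+\delta$ and no waiting room, where $\delta$ is chosen below. In this proof, $C$ depends only on the front end.

Take an index policy for the enlarged system, and let $\bY$ be the stationary state of the front end. Define the regret of an action in state $\by$ to be $h(\by+\be_k)-\cM h(\by)$ if the job joins queue $k$ of the front end, and $1+h(\by)-\cM h(\by)$ if it is not admitted there. By Lemma~\ref{l:admit}(b), regrets are nonnegative, and refusing a job has positive regret unless $\by=\bn'$. Let $\kappa_0$ be the smallest positive regret, and let $\omega$ be the stationary probability that the regret is positive. By \eqref{e:h} and $\Ex\,\cL h(\bY)=0$, the rate of jobs not admitted to the front end is
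\[
g+\Ex[\text{regret}]\ge g+\kappa_0\omega .
\]

The indices of the front-end queues define a policy for the front end alone, and it is not optimal. Hence there is a state $\by^\circ\ne\bn'$ in which its choice has positive regret. In the enlarged system, the job in that state either follows the same choice or goes to the pool. So $\Prob\{\bY=\by^\circ\}\le\omega$.

Flow balance between levels and at single states gives
\[
\Prob\{|\bY|=j\}\le\omega+c'\,\Prob\{|\bY|=j+1\}\quad(j<|\bn'|),\qquad
\mu_k\Prob\{\bY=\by\}\le(1+c')\,\Prob\{\bY=\by-\be_k\}\quad(y_k\ge1).
\]
The first inequality yields $1\le C(\omega+\Prob\{\bY=\bn'\})$. The second yields $\Prob\{\bY=\bn'\}\le C\,\Prob\{\bY=\by^\circ\}\le C\omega$. Thus $\omega\ge1/C$, whatever the pool. Choose any $0<\delta\le\kappa_0/(2C)$. Since the pool completes jobs at rate at most $d$, the loss probability is at least $g+2\delta-d=\delta$.

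Now run the front end optimally, and send only its overflow to the pool. The overflow is a renewal process of rate $g$; let $\phi$ be the Laplace transform of its interrenewal time. Fix $d'\in(g,d)$. The function $z\mapsto\phi(d'(1-z))$ has slope $d'/g>1$ at $z=1$, so $\phi(d'(1-1/r))\le1/r$ for some $r>1$. Apply Lemma~\ref{l:renewal} with $r_j=r$ when $jd/m\ge d'$, and $r_j=1$ otherwise. This gives $P^*\le r^{-(1-d'/d)m}$.

The load of the enlarged system is $1/(c'+g+\delta)$. The front end can have any load in $(0,1)$, and $g$ tends to zero as its size grows, by Step 2 above or by Lemma~\ref{l:recede}. As $\delta$ can also be taken arbitrarily small, the load can be placed in any given open interval.
\end{proof}

\section{Conclusions}
\label{s:concl}
No choice of indices makes index routing uniformly near-optimal for the minimum loss problem. At a fixed load below one, the worst-case price is $\exp(\Theta(N^{1/3}))$ for two queues with monotone indices, and $\exp(\Theta(N))$ for three queues with arbitrary indices. With four queues, index policies can fail to drive the loss to zero when other policies do so exponentially fast. The better policies constructed here are simple. They let a threshold or a priority among the fast queues depend on the occupancy of the slow pool, or they reserve the pool for the overflow of an optimally run front end.

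These are asymptotic worst-case results, and they do not conflict with the good performance of the RB policy in the small instances of \citet{nm12}. We have not optimized the constants, and the floor $\delta$ in Theorem~\ref{t:four} may be very small. The lower bounds say nothing about systems whose service rates have bounded ratios.

One case is left open. For two queues with nonmonotone indices, Theorem~\ref{t:upper} bounds the price by $\exp(O(N^{1/3}))$, but we have no lower bound. We do not know whether some index policy is always optimal there.

\end{document}
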